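\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\smallskip\textit{\textbf{Step #1:}}}
\begin{document}

\title{Multi-Server Private Information Retrieval with\\ Renewable Coded Side Information:\\ Approaching Capacity with Sublinear Server Work}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Private Information Retrieval (PIR) from $N$ servers that store plain copies of $K$ messages, when any $T<N$ servers may collude and the user makes an unbounded sequence of requests. Without side information, the download rate $1-T/N$ is achievable, but the servers must read the equivalent of the whole database for every request. We let the user hold coded side information of the size of $s$ messages. The user must obtain and renew it from the same servers, and these downloads count against the rate. As usual for PIR capacity, we do not charge for the upload or for the user's record of indices and coefficients, which do not grow with the message length.

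Let $a$ be the expected number of messages read per request after a one-time set-up. We prove that the capacity subject to $s,a=o(K)$ is $1-T/N$, for every field with at least $N$ elements and every message length divisible by $N-T$. Every smaller rate is achieved with $s,a=O(K^{5/6}\log K)$, zero error, perfect privacy, and server arithmetic proportional to the amount read. For $T=1$, over every field and for every message length, every rate below $1-1/N$ is achieved with $sa=O(K\log K)$, which is optimal up to the logarithm. The main tool is a way to use one stored linear combination for many requests without letting colluding servers link those requests.
\end{abstract}

\section{Introduction}

A Private Information Retrieval (PIR) protocol lets a user download one of $K$ messages from $N$ servers while hiding its index~\cite{CGKS}. Sun and Jafar determined the best download rate, both for non-colluding servers and when any $T$ servers may collude~\cite{SJ,SJT}. It tends to $1-T/N$ as $K$ grows. The computation, however, is expensive. Beimel, Ishai, and Malkin~\cite{BIM} showed that, without preprocessing, the servers must together read as much as the entire database, on average, for each request.

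PIR with side information was introduced by Kadhe \emph{et al.}~\cite{Kadhe} as a way to reduce the download. In \emph{PIR with Coded Side Information (PIR-CSI)}, the user holds a secret linear combination of $M$ messages. The single-server case is due to Heidarzadeh, Kazemi, and Sprintson~\cite{HKS}, and the multi-server case to Kazemi, Karimi, Heidarzadeh, and Sprintson~\cite{KKHS}; see also~\cite{WHS} for improved multi-server rates with uncoded side information. Our starting point is a by-product of the protocol in~\cite{KKHS} for demands that lie in the support of the combination. For small $M$, each server reads only $2(M-1)$ messages. Thus coded side information can save almost all of the servers' work. But the combination is supplied for free, it is assumed to contain the demand, and it serves one request only.

Two other lines of work reduce the amount read. In the first, the servers encode the database. Zhang \emph{et al.}~\cite{ZYES} used covering codes to save constant factors at high download rates. The protocols of~\cite{BIM,HR1,HR2} save polynomial factors, most recently with only one extra bit of storage per server~\cite{HR2}, but they are not aimed at the download rate. In the second line, the user stores secret sparse parities, called \emph{hints}~\cite{PPY,CK,CHK,Piano}. Corrigan-Gibbs and Kogan~\cite{CK} showed that about $\sqrt K$ hints reduce the online work to about $\sqrt K$. Information-theoretic protocols of this kind appear in~\cite{ISW} and, with collusion, in~\cite{SWZ}. In the hint-based protocols with sublinear work that we know of, a hint costs at least one download and is spent on one request, which costs another. Their long-run rate is therefore at most $1/2$, however many servers there are.

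In this work, we ask whether the full rate $1-T/N$ is compatible with sublinear work on an unmodified database, when the user pays for all of its side information. We call this problem \emph{PIR with Renewable Coded Side Information (PIR-RCSI)}.

\subsection{Main Contributions}

Let $s$ be the size of the side information, and let $a$ be the expected amount read per request after a one-time set-up, both measured in messages. As in~\cite{KKHS}, the upload and the user's record of indices and coefficients are not counted.

For every $T<N$, we show that the capacity subject to $s,a=o(K)$ equals $1-T/N$. We need only a field of size at least $N$ and messages that split into $N-T$ equal parts. Every rate below capacity is achieved with $s,a=O(K^{5/6}\log K)$. The exponent does not depend on $N$, on $T$, or on the gap to capacity. For $T=1$, with no condition on the field or the message length, every rate below capacity is achieved with $sa=O(K\log K)$. A protocol of any rate needs $(2s+1)a\ge K$ when $a\ge1$. To our knowledge, these are the first protocols with sublinear work on an uncoded database whose long-run rate exceeds $1/2$.

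The difficulty is that a hint must be used many times to make its cost negligible, while colluding servers that recognize two uses of a hint learn something about the demands. We build each hint as a sum of independent pieces. In each use, one piece delivers the demand. The other pieces fall inside a small public set, which is the same for all hints that the user could have chosen at that time.

Several ingredients come from earlier work. Deleting the demand from a sparse parity is from~\cite{HKS,CK}, and replacing repeated demands by dummies is as in~\cite{Piano}. Running a PIR protocol on top of hints appears in~\cite{PPY,KKHS}. Our alignment of the unwanted pieces was suggested by zigzag codes~\cite{TWB}, and our assignment of demands to hints is an on-line matching in a disperser, in the spirit of~\cite{MRS}. The rate converse follows the method of~\cite{SJT}. Bounds of the form $sa\gtrsim K$ are known in related models~\cite{BIM,CHK,Yeo}; we include a short proof for ours.

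\section{Problem Formulation}

Let $[i]\triangleq\{1,\dots,i\}$, and let $\F_q$ be a finite field. Entropies are taken to base $q$. The messages $X_1,\dots,X_K$, where $K\ge2$, are independent and uniform over $\F_q^L$, and $X\triangleq(X_1,\dots,X_K)$. For $v\in\F_q^K$ we write $v\cdot X\triangleq\sum_i v(i)X_i$. For $B\subseteq[K]$, the vector $v|_B$ agrees with $v$ on $B$ and is zero elsewhere.

Each of $N$ servers stores $X$, which does not change over time. Fix $1\le T<N$. The user has private randomness $\Omega$, independent of $X$. The protocol runs in rounds $t=0,1,2,\dots$. Round $0$ is a set-up round. At the start of round $t\ge1$, the user learns its \emph{demand index} $W_t\in[K]$. The demand sequence is arbitrary and may contain repetitions.

Between rounds, the user keeps $\Omega$, its past demand indices, and its \emph{side information} $Y_t\in\F_q^{sL}$, where $s$ is an integer. It starts with $Y_{-1}=0$. In round $t$, it sends to server $n$ a query $Q_{n,t}$, which is a function of $\Omega$, $W_1,\dots,W_t$, and $Y_{t-1}$. The server reads some of the $KL$ symbols of $X$, possibly adaptively, and returns a string $A_{n,t}$ over $\F_q$. The length of $A_{n,t}$ is determined by $Q_{n,t}$ and may be zero. The symbols read and the answer are determined by $Q_{n,t}$ and $X$. From the answers and what it has kept, the user computes an output and $Y_t$. All of these maps are defined on all inputs, and they need not be linear.

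\emph{\textbf{Recoverability condition}}: For every demand sequence and every $t\ge1$, the output in round $t$ equals $X_{W_t}$ with probability one.

\emph{\textbf{Privacy condition}}: For every set $\mathcal T$ of $T$ servers and every $t$, the joint distribution of
\[
\bigl(X,\ (Q_{n,t'})_{n\in\mathcal T,\,t'\le t}\bigr)
\]
is the same for all demand sequences.

By privacy, the expected amounts read and returned by a server in a given round do not depend on the demands. An \emph{$(s,a)$-protocol} is a protocol that satisfies both conditions and in which, in every round $t\ge1$, the servers together read at most $aL$ symbols in expectation. Let $D_t$ be the expected total length of the answers in round $t$. The \emph{rate} of the protocol is
\[
\liminf_{t\to\infty}\ \frac{tL}{D_0+D_1+\dots+D_t}.
\]
For fixed $N,T,q,L$, consider sequences of $(s_K,a_K)$-protocols with $s_K,a_K=o(K)$ as $K\to\infty$. The \emph{sublinear capacity} is the supremum, over such sequences, of the lower limit of their rates.

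The parameter $s$ counts everything the user keeps that depends on the messages. The supports and coefficients of its combinations are part of $\Omega$. In our protocols, neither their description nor the upload depends on $L$, so both are negligible for long messages. If $s\ge K$, the user can download $X$ in round $0$ and never query again. We call this the \emph{trivial protocol}.

\section{Main Results}

Theorem~\ref{thm:coll} gives the sublinear capacity for every collusion threshold. Theorem~\ref{thm:one} gives, up to a logarithm, the side information needed for non-colluding servers.

\begin{theorem}\label{thm:coll}
Let $1\le T<N$.
\begin{itemize}
\item[(i)] For all $q$ and $L$, and every integer $\ell$ with $s<\ell\le K$, the rate of an $(s,a)$-protocol is at most
\[
\frac{1-T/N+\ell/K}{1-s/\ell}.
\]
\item[(ii)] Suppose that $q\ge N$ and that $N-T$ divides $L$. For every $\varepsilon\in(0,1)$ there is a constant $\gamma=\gamma(N,\varepsilon)$ such that, for all $K\ge2$ and $1\le a\le K$, there is an $(s,a)$-protocol with rate at least $(1-\varepsilon)(1-T/N)$ and
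\[
s\le\gamma\,(K/a)^5(\ln K)^6 .
\]
\end{itemize}
Consequently, if $q\ge N$ and $N-T$ divides $L$, the sublinear capacity is $1-T/N$.
\end{theorem}

The last statement follows by taking $\ell=\lceil\sqrt{(s+1)K}\,\rceil$ in (i) and $a=K^{5/6}\ln K$ in (ii), for large $K$. The latter choice gives $s=O(K^{5/6}\log K)$. Thus a polynomial saving in work costs nothing in the limiting rate. The constant $\gamma$ in our proof is exponential in $1/\varepsilon$.

\begin{theorem}\label{thm:one}
Let $q$ and $L$ be arbitrary, and let $1\le a\le K$.
\begin{itemize}
\item[(i)] For every $T\ge1$, an $(s,a)$-protocol satisfies $(2s+1)a\ge K$.
\item[(ii)] Let $T=1$. For every $\varepsilon\in(0,1)$ there is an $(s,a)$-protocol with rate at least $(1-\varepsilon)(1-1/N)$ and
\[
s\le\frac{160}{\varepsilon}\,\frac Ka\,\ln\frac{2K}{a}.
\]
\end{itemize}
\end{theorem}

For $T=1$, this is a sharp threshold in the exponents. Let $s=\lfloor K^\sigma\rfloor$ and $a=K^\alpha$, where $0<\sigma,\alpha<1$. If $\sigma+\alpha<1$, no protocol exists for large $K$. If $\sigma+\alpha>1$, the best rate tends to $1-1/N$. For $T\ge2$, the least power of $K/a$ needed to approach capacity lies between $1$ and $5$, and we leave its value open.

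Both of our protocols are linear, and a server performs $O(1)$ field operations per symbol read. The set-up round downloads $O(sL)$ symbols for fixed $N$.

The side information has to be coded. Suppose that $Y_0$ consists of $sL$ symbols of $X$, at positions determined by $\Omega$, and let $W_1$ be uniform. Each symbol of $X_{W_1}$ must be stored or be read in round $1$, since otherwise changing it would not change the output. On average, at most $sL/K$ of these symbols are stored and, by privacy, at most $aL/K$ are read. Hence uncoded side information requires $s+a\ge K$.

\section{The PIR-RCSI Problem with Colluding Servers}

This section proves Theorem~\ref{thm:coll}. We first describe a procedure that both of our protocols use.

Let $r\ge2$ be an integer, and set $w\triangleq\lceil r\ln r\rceil$, so that $r\le w\le r^2$. Let $\mu_r$ be the distribution on $\{0,1\}^K\subseteq\F_q^K$ with independent entries, each equal to $1$ with probability $1/r$.

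\smallskip
\textbf{Selection Procedure:} Let $c_h\sim\mu_r$ be independent vectors, indexed by a finite ordered set $\mathcal H$. All elements of $\mathcal H$ are initially unused. Distinct indices $W_1,\dots,W_\tau$ arrive one at a time. With $W_t$ comes a \emph{pool} $\mathcal P_t\subseteq\mathcal H$, determined by $W_1,\dots,W_t$, which must contain $p\ge w$ unused elements. At time $t$, the user does the following.

\step{1} It inspects the bits $c_h(W_t)$ for the unused $h\in\mathcal P_t$. If they are all $0$, it sets $\beta=1$. If they are all $1$, it sets $\beta=0$. Otherwise, it sets $\beta=1$ with probability
\begin{equation}\label{eq:coin}
\frac{1/r-(1-1/r)^p}{1-(1-1/r)^p-r^{-p}},
\end{equation}
and $\beta=0$ with the remaining probability.

\step{2} It takes the first unused $h_t\in\mathcal P_t$ with $c_{h_t}(W_t)\ne\beta$, and marks it as used.

\step{3} It forms $v_t$ from $c_{h_t}$ by setting the entry at $W_t$ to $\beta$, and replacing the entries at $W_1,\dots,W_{t-1}$ by fresh independent Bernoulli$(1/r)$ bits.

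\begin{lemma}\label{lem:select}
For every fixed sequence of distinct indices, $v_1,\dots,v_\tau$ are independent with distribution $\mu_r$. Moreover, $v_t-c_{h_t}$ equals $\pm1$ at $W_t$ and vanishes outside $\{W_1,\dots,W_t\}$.
\end{lemma}

\begin{proof}
We have $p\ge2$, $(1-1/r)^p\le e^{-w/r}\le1/r$, and $r^{-p}\le1-1/r$. So \eqref{eq:coin} lies in $[0,1]$. By Step~1, the element $h_t$ exists. The second assertion is immediate from Steps~2 and~3.

View the $c_h$ as the rows of a matrix. Let $\mathcal F_t$ record the columns $W_1,\dots,W_t$, the rows $h_1,\dots,h_t$, and the coins used up to time $t$. It determines $v_1,\dots,v_t$. We show by induction that, given $\mathcal F_t$, the entries outside these rows and columns are independent Bernoulli$(1/r)$ bits. This is true for $t=0$.

Condition on $\mathcal F_{t-1}$, which determines $p$. The $p$ bits inspected at time $t$ are independent Bernoulli$(1/r)$ bits, so \eqref{eq:coin} gives $\Pr(\beta=1)=1/r$. The pair $(\beta,h_t)$ is determined by column $W_t$ and a fresh coin. Conditioning on these as well does not affect the entries in the previously unused rows and the columns outside $\{W_1,\dots,W_t\}$. Those in row $h_t$, together with $\beta$ and the fresh bits, form $v_t$. Hence $v_t\sim\mu_r$ given $\mathcal F_{t-1}$. Revealing row $h_t$ and the fresh bits leaves the other entries independent, which completes the induction.
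\end{proof}

A \emph{phase} consists of $\tau\le K$ consecutive rounds in which this procedure is run once. The user stores every message that it retrieves until the phase ends. If a demand is already stored, the user outputs it and runs the round on the least index not yet retrieved in the phase. We may therefore assume that the demands within a phase are distinct. By Lemma~\ref{lem:select}, the user can then recover $X_{W_t}$ from
\begin{equation}\label{eq:decode}
(v_t-c_{h_t})|_B\cdot X,\qquad\text{for any known set $B$ containing $W_t$.}
\end{equation}

\subsection{Converse Proof for Theorem~\ref{thm:coll}}

Fix a window of $\ell$ consecutive rounds after round $0$, and fix the demands before it. Let $D$ be the expected download in the window. Let $\mathcal T$ consist of the $T$ servers that contribute most to $D$, so that the others contribute at most $(1-T/N)D$.

Let the demands in the window be a sequence $\mathcal W$ of $\ell$ distinct indices. Let $V$ denote the queries and answers of $\mathcal T$ in the window, and let $V_{<t}$ be the part of $V$ before round $t$. By privacy, the distribution of $(X,V)$ does not depend on $\mathcal W$. Summing over the rounds of the window, define
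\[
\Delta\triangleq\sum_t H(A_{\mathcal T,t}\mid V_{<t},Q_{\mathcal T,t})\le D .
\]
The answers are determined by the queries and $X$, so the chain rule gives $I(X;V)\ge\Delta$.

Let $U$ consist of $\Omega$, the side information at the start of the window, and all answers in the window. The queries of each round are determined by the earlier part of $U$, and $\Omega$ is independent of $X$. Hence
\begin{equation}\label{eq:upper}
I(X;U)\le sL+\Delta+(1-T/N)D .
\end{equation}
On the other hand, $U$ determines both $X_{\mathcal W}$ and $V$. Therefore
\begin{equation}\label{eq:lower}
I(X;U)=\ell L+I(X;U\mid X_{\mathcal W})\ge\ell L+I(X;V)-I(X_{\mathcal W};V).
\end{equation}
By Han's inequality~\cite[Ch.~17]{CT}, the average of $H(X_{\mathcal W}\mid V)$ over all $\ell$-subsets is at least $(\ell/K)H(X\mid V)$. Since the messages are independent, some $\mathcal W$ satisfies $I(X_{\mathcal W};V)\le(\ell/K)I(X;V)$. For this $\mathcal W$, the right side of \eqref{eq:lower} is at least $\ell L+(1-\ell/K)\Delta$. Comparing with \eqref{eq:upper} and using $\Delta\le D$, we obtain
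\[
(\ell-s)L\le(1-T/N+\ell/K)D .
\]
Summing over consecutive windows proves Theorem~\ref{thm:coll}(i).

\subsection{Achievability Proof for Theorem~\ref{thm:coll}}

All communication will go through the following standard scheme, which is the scheme of~\cite{FGHK} in polynomial form, applied to a linear combination. We refer to one use of it as a \emph{call} on the set $R$.

\begin{lemma}\label{lem:call}
Suppose that $q\ge N$ and that $N-T$ divides $L$. Given $R\subseteq[K]$ and $f\in\F_q^K$ with $\supp(f)\subseteq R$, the user can obtain $f\cdot X$ by downloading $NL/(N-T)$ symbols. Each server reads only the messages in $R$. The queries to any $T$ servers have a distribution that depends only on $R$.
\end{lemma}

\begin{proof}
Fix distinct $\alpha_1,\dots,\alpha_N\in\F_q$, and split $X_i$ into equal parts $X_{i,k}$, $k\in[N-T]$. For $i\in R$ and $k\in[N-T]$, let
\[
\varphi_{i,k}(z)=\rho_{i,k}(z)+f(i)\,z^{T+k-1},
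\]
where the $\rho_{i,k}$ are fresh independent uniform polynomials of degree less than $T$. Server $n$ receives $R$ and the values $\varphi_{i,k}(\alpha_n)$, and returns $\sum_{i,k}\varphi_{i,k}(\alpha_n)X_{i,k}$. The values sent to any $T$ servers are independent and uniform. The answers determine the polynomial $\sum_{i,k}\varphi_{i,k}(z)X_{i,k}$, whose degree is less than $N$. Its coefficient of $z^{T+k-1}$ is the $k$th part of $f\cdot X$.
\end{proof}

It remains to serve the demands with little more than one call per round, on small sets that reveal nothing about the demands. The following example shows the idea.

\smallskip
\textbf{Example 1.} Spread the messages evenly over the points of the cube $[r]^3$. A hint of type $(x_1,x_2,x_3)$ is a sum of three pieces. They are sparse random parities of the messages on the lines
\[
(x_1,x_2,*),\qquad(x_1,*,x_3),\qquad(*,x_2,x_3).
\]
Consider all types with $x_3=u$. Their first lines cover the cube, so their first pieces can serve any demand. Their second and third lines all lie in the plane $(*,*,u)$, which holds a fraction $1/r$ of the messages. If the servers read this whole plane, the user can cancel the two unwanted pieces without revealing $x_1$ or $x_2$. Fixing $x_2$ or $x_1$ instead lets the user spend the second or third pieces. In this way, one stored hint can serve three demands.
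\smallskip

We need arbitrarily many pieces, and we must also handle demands that concentrate on a few lines. Let $m\ge8$ be a power of two, let $b\ge2$ be an integer, and set $r\triangleq b^{m/4}$. Identify $[m]$ with $\F_2^{\log_2m}$, and let $I_1,\dots,I_{m-1}\subseteq[m]$ be the supports of the nonzero linear forms. Then
\begin{equation}\label{eq:design}
|I_j|=m/2,\qquad |I_{j'}\setminus I_j|=m/4\quad(j'\ne j).
\end{equation}
A \emph{type} is an element $x\in[b]^m$, so there are $r^4$ types. Write $x^j$ for the restriction of $x$ to $I_j$, and $x^{-j}$ for its restriction to $[m]\setminus I_j$. Each of these takes $r^2$ values. Set
\[
d\triangleq\lceil2m\ln K\rceil,\qquad\Lambda\triangleq 6mdK/r .
\]

\begin{lemma}\label{lem:blocks}
If $r^4\le K$, there are sets $B_j(y)\subseteq[K]$, for $j\in[m-1]$ and $y\in[b]^{I_j}$, with the following properties.
\begin{itemize}
\item[(a)] For every type $x$, the set $S(x)\triangleq\bigcup_jB_j(x^j)$ has at most $\Lambda$ elements.
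\item[(b)] For every $j$ and $u\in[b]^{[m]\setminus I_j}$, the set
\[
J(j,u)\triangleq\bigcup_{x:\,x^{-j}=u}\ \bigcup_{j'\ne j}B_{j'}(x^{j'})
\]
has at most $\Lambda$ elements.
\item[(c)] For every $j$ and every $\Phi\subseteq[b]^{I_j}$ with $|\Phi|\le(1-1/m)r^2$, fewer than $r^2$ indices lie outside $\bigcup_{y\notin\Phi}B_j(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Give each $i\in[K]$ a list of $d$ labels, all independent and uniform in $[b]^m$. Put $i$ in $B_j(y)$ if one of its labels $\lambda$ satisfies $\lambda^j=y$.

An index belongs to $S(x)$ with probability at most $md/r^2$. If it belongs to $J(j,u)$, then one of its labels agrees with $u$ on $I_{j'}\setminus I_j$ for some $j'\ne j$. By \eqref{eq:design}, this has probability at most $md/r$. So each set in (a) and (b) has a binomial size with mean at most $\Lambda/6$. By the Chernoff bound, its size exceeds $\Lambda$ with probability at most $(e/6)^\Lambda\le2^{-\Lambda}$. Since $\Lambda\ge6mr^3$, the number of these sets is at most $r^4+mr^2\le\Lambda^2$. Thus (a) or (b) fails with probability at most $\Lambda^22^{-\Lambda}<1/2$.

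Now fix $j$ and $\Phi$ as in (c). An index lies outside the union exactly when all of its labels satisfy $\lambda^j\in\Phi$. This has probability at most $(1-1/m)^d\le K^{-2}$. The probability that at least $r^2$ indices do so is at most $\binom{K}{r^2}K^{-2r^2}\le K^{-r^2}$. Hence (c) fails with probability at most $m(2/K)^{r^2}$. This is less than $1/2$, because $K\ge2^m\ge256$ and $r^2\ge16$.
\end{proof}

Fix such sets once and for all. They are public. Assume that $5mr^4w\le K$.

\smallskip
\textbf{PIR-RCSI Protocol for Colluding Servers:} The rounds $t\ge1$ are divided into \emph{epochs}. An epoch has one phase for each pair $(j,u)$ with $j\in[m-1]$ and $u\in[b]^{[m]\setminus I_j}$, in a fixed order. Each phase has $\tau\triangleq(m-1)r^2w$ rounds.

\step{1} (Hints.) For each epoch, the user draws the following vectors independently from $\mu_r$. For every type $x$, every $h\in[(m+1)w]$, and every $j\in[m-1]$, it draws $c^j_{x,h}$. It sets
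\[
g_{x,h}\triangleq\sum_{j=1}^{m-1}c^j_{x,h}\big|_{B_j(x^j)} .
\]
For every phase, it also draws $2r^2$ \emph{spare} vectors. The hints of the epoch are the values $g_{x,h}\cdot X$, and the values $c\cdot X$ for the spare vectors $c$. The user holds all of them when the epoch begins.

\step{2} (Selection.) In phase $(j,u)$, the user runs the Selection Procedure on the spare vectors of this phase together with the vectors $c^j_{x,h}$ that have $x^{-j}=u$. The spare vectors form one pool. For each $y\in[b]^{I_j}$ there is a unique type $x$ with $x^j=y$ and $x^{-j}=u$, and its $(m+1)w$ vectors $c^j_{x,h}$ form \emph{pool $y$}. Pool $y$ is \emph{closed} once it has been chosen $mw$ times, and is \emph{open} until then. For the demand $W_t$, the user chooses the first open pool $y$ with $W_t\in B_j(y)$. If there is none, it chooses the spare pool.

\step{3} (Retrieval.) Let $v_t$ be the vector produced by the procedure. The user makes a call on
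\[
R_t\triangleq J(j,u)\cup\supp(v_t)
\]
to obtain $f_t\cdot X$, where $f_t$ is defined as follows. If a spare vector was selected, then $f_t=v_t$. If $c^j_{x,h}$ was selected, then
\[
f_t=v_t\big|_{B_j(x^j)}+\sum_{j'\ne j}c^{j'}_{x,h}\big|_{B_{j'}(x^{j'})} .
\]
The user subtracts the corresponding hint and decodes by \eqref{eq:decode}.

\step{4} (Renewal.) During each epoch, the user downloads the hints of the next epoch, on a fixed schedule with at most one additional call per round. It obtains $g_{x,h}\cdot X$ by one call on $S(x)$. It obtains each spare hint by adding up $r$ calls, one on each part of a fixed partition of $[K]$ into sets of size at most $\lceil K/r\rceil$. The hints of the first epoch are downloaded in the same way in round $0$. Hints are discarded when their epoch ends.

\begin{lemma}\label{lem:coll}
This protocol is well defined. It is an $(s,a)$-protocol with $s=5mr^4w$ and $a=3N\Lambda$, and its rate is at least $(1-T/N)/(1+4/m)$.
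\end{lemma}

\begin{proof}
\emph{The pools do not run out.} The choice of pool in Step~2 depends only on the demands so far. An open pool has more than $w$ unused elements. Let $\Phi$ be the set of pools that are closed at the end of the phase. Then $|\Phi|\le\tau/(mw)=(1-1/m)r^2$. A pool outside $\Phi$ was open throughout the phase. Hence every demand sent to the spare pool lies outside $\bigcup_{y\notin\Phi}B_j(y)$. The demands of the phase are distinct, so Lemma~\ref{lem:blocks}(c) shows that there are fewer than $r^2$ such demands. The spare pool thus always has more than $r^2\ge w$ unused elements. This holds for every demand sequence.

\emph{Renewal and rate.} An epoch has $(m-1)r^2\tau=(m-1)^2r^4w$ rounds. Since $r\le w$, the number of calls in Step~4 is
\[
(m+1)r^4w+2(m-1)r^5\le(3m-1)r^4w .
\]
For $m\ge8$ we have $(3m-1)/(m-1)^2\le4/m<1$. So the schedule exists, and there are at most $1+4/m$ calls per round on average over an epoch. Each call downloads $NL/(N-T)$ symbols, which gives the stated rate.

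\emph{Recoverability.} By the definition of $J(j,u)$, the support of $f_t$ lies in $R_t$. If a spare vector $c$ was selected, the user obtains $(v_t-c)\cdot X$. Otherwise, it obtains
\[
f_t\cdot X-g_{x,h}\cdot X=(v_t-c^j_{x,h})\big|_{B_j(x^j)}\cdot X,
\]
and $W_t\in B_j(x^j)$ by Step~2. In both cases, \eqref{eq:decode} yields $X_{W_t}$.

\emph{Privacy.} Fix a demand sequence. The vector $c^j_{x,h}$ is an input to the Selection Procedure only in phase $(j,x^{-j})$ of its epoch. Each spare vector is also an input in only one phase. Different phases therefore run the procedure on independent vectors with independent coins. By Lemma~\ref{lem:select}, the vectors $v_t$ of all rounds are independent with distribution $\mu_r$. The sets $J(j,u)$ and the sets in Step~4 follow a fixed schedule. Hence the sequence of sets on which calls are made has a distribution that does not depend on the demands.

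Now condition on $X$, on all vectors drawn in Step~1, and on the coins of the Selection Procedure. This fixes the set and the requested vector of every call. Each call uses fresh polynomials. By Lemma~\ref{lem:call}, the conditional distribution of all queries to $T$ servers depends only on the sequence of sets. That sequence is independent of $X$, so the privacy condition holds.

\emph{Side information and access.} An epoch has $(m+1)r^4w+2(m-1)r^4\le2mr^4w$ hints. The user holds the hints of two epochs, with partial sums accumulated in place, and at most $\tau\le mr^4w$ retrieved messages. This totals at most $5mr^4w$ messages. By Lemma~\ref{lem:blocks}, in one round a server reads at most $\Lambda+K/r$ messages in expectation for Step~3, and at most $\Lambda$ for Step~4. The total over the servers is at most $3N\Lambda$.
\end{proof}

To prove Theorem~\ref{thm:coll}(ii), let $m$ be the least power of two with $m\ge\max\{8,4/\varepsilon\}$. Let $b\ge2$ be the least integer such that
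\[
r=b^{m/4}\ge r_0\triangleq54Nm^2(K/a)\ln K .
\]
Then $r\le2^{m/4}r_0$, so $5mr^4w\le\gamma(K/a)^5(\ln K)^6$ for a suitable $\gamma(N,\varepsilon)$. If $5mr^4w>K$, the trivial protocol suffices. Otherwise, Lemma~\ref{lem:coll} applies. Since $d\le3m\ln K$, we have $3N\Lambda\le54Nm^2(K/r)\ln K\le a$. Finally, $1/(1+4/m)\ge1-\varepsilon$. This completes the proof.

The argument uses only the properties of a call that are stated in Lemma~\ref{lem:call}. Any other scheme for privately computing a linear combination on a public set, for instance one for coded storage~\cite{FGHK}, can take its place, and keeps a fraction $1-\varepsilon$ of its rate. Note also that the sets read reveal nothing about the demands even to an observer of all $N$ servers.

\section{The PIR-RCSI Problem with Non-Colluding Servers}

This section proves Theorem~\ref{thm:one}.

\subsection{Converse Proof for Theorem~\ref{thm:one}}

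Let $\theta\triangleq K/a$ and $\ell\triangleq\lfloor\theta\rfloor$, so that $1\le\ell\le K$. Fix $\Omega$ and distinct demands $W_1,\dots,W_\ell$. For $t\in[\ell]$, count the symbols of $X_{W_t}$ that no server reads in rounds $1,\dots,t$. Let $G$ be the sum of these counts. We first show that
\begin{equation}\label{eq:guess}
\E[G]\le sL .
\end{equation}

For each $y\in\F_q^{sL}$, simulate rounds $1,\dots,\ell$ with $y$ in place of $Y_0$. After round $t$, record the user's output as a guess for those symbols of $X_{W_t}$ that have not been read. If a server later asks for a guessed symbol, give it the guess without reading $X$. Let $G_y$ be the number of guesses, and let $\mathcal E_y$ be the event that all of them are correct.

This simulation is a decision tree on $X$. At each leaf, the guesses are fixed, and their positions are distinct and unread. Given the leaf, $\mathcal E_y$ therefore has probability $q^{-G_y}$. Hence $\E[q^{G_y}\mathbf 1_{\mathcal E_y}]=1$. When $y$ is the actual value of $Y_0$, recoverability implies that the simulation agrees with the real execution, that $\mathcal E_y$ holds, and that $G_y=G$. It follows that
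\[
\E[q^G]\le\sum_y\E[q^{G_y}\mathbf 1_{\mathcal E_y}]=q^{sL},
\]
and Jensen's inequality gives \eqref{eq:guess}.

Now average over $\Omega$ and over a uniformly random sequence of distinct demands. The set of symbols read by server $n$ in round $t'$ is a function of $(Q_{n,t'},X)$. By privacy, it is independent of the demands. So, in expectation, a fraction $1/K$ of it belongs to $X_{W_t}$. Summing over $n$ and over $1\le t'\le t$, at most $taL/K$ symbols of $X_{W_t}$ are read in rounds $1,\dots,t$ in expectation. By \eqref{eq:guess},
\[
s\ge\sum_{t=1}^{\ell}\Bigl(1-\frac t\theta\Bigr)
=\frac{\theta-1}{2}+\frac{(\theta-\ell)-(\theta-\ell)^2}{2\theta}
\ge\frac{\theta-1}{2}.
\]
This is the inequality $(2s+1)a\ge K$.

\subsection{Achievability Proof for Theorem~\ref{thm:one}}

When the servers do not collude, the same hint can be spent once at every server other than the one that supplied it. Let $r\ge2$ and $m\ge1$ be integers, let $w=\lceil r\ln r\rceil$, and assume that $(3m+2)w\le K$.

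\smallskip
\textbf{PIR-RCSI Protocol for Non-Colluding Servers:} An epoch consists of $N-1$ phases, each with $\tau\triangleq mw$ rounds.

\step{1} For each epoch, the user draws independent vectors $c_h\sim\mu_r$, $h\in[(m+1)w]$. It holds the hints $c_h\cdot X$ when the epoch begins.

\step{2} In phase $n\in[N-1]$, the user runs the Selection Procedure on these vectors. They form a single pool, and all of them are regarded as unused at the start of each phase. In round $t$, the user sends $v_t$ to server $n$, receives $v_t\cdot X$, subtracts $c_{h_t}\cdot X$, and decodes by \eqref{eq:decode}.

\step{3} During each epoch, the user sends the vectors of the next epoch to server $N$, on a fixed schedule with at most two per round, and receives the corresponding hints. The hints of the first epoch are obtained from server $N$ in round $0$.

\smallskip
\textbf{Example 2.} Let $N=4$, $K=10^9$, $r=10^4$, and $m=5$, so that $w=92104$. By the next lemma, the user stores fewer than $1.6\times10^6$ combinations, and the servers together read at most $3\times10^5$ messages per round in expectation. The rate is $5/7$, while the sublinear capacity is $3/4$.

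\begin{lemma}\label{lem:one}
For $T=1$, this is an $(s,a)$-protocol with $s=(3m+2)w$ and $a=3K/r$. Its rate is $(N-1)m/(Nm+1)$.
\end{lemma}

\begin{proof}
The pool has more than $w$ unused elements at each selection. The schedule in Step~3 exists because $(m+1)w\le2\tau$. Recoverability follows from \eqref{eq:decode}.

Server $N$ sees independent samples of $\mu_r$ on a fixed schedule. A server $n<N$ sees one phase of each epoch, and different epochs use independent vectors. By Lemma~\ref{lem:select}, this server also sees independent samples of $\mu_r$ on a fixed schedule. The queries are independent of $X$, so the privacy condition holds.

The user holds the hints of two epochs and at most $mw$ retrieved messages. At most three vectors are sent in a round, and each has expected weight $K/r$. An epoch serves $(N-1)mw$ demands and downloads $(N-1)mw+(m+1)w=(Nm+1)w$ combinations.
\end{proof}

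To prove Theorem~\ref{thm:one}(ii), take $r=\lceil3K/a\rceil$ and $m=\lceil1/\varepsilon\rceil$. Then $3\le r\le4K/a$ and $m\le2/\varepsilon$, so
\[
(3m+2)w\le10\,mr\ln r\le\frac{160}{\varepsilon}\,\frac Ka\,\ln\frac{2K}{a}.
\]
If $(3m+2)w>K$, the trivial protocol suffices. Otherwise, Lemma~\ref{lem:one} gives access at most $a$ and rate
\[
\frac{1-1/N}{1+1/(Nm)}\ge(1-\varepsilon)\Bigl(1-\frac1N\Bigr).
\]

\begin{thebibliography}{99}

\bibitem{CGKS}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.

\bibitem{SJ}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{SJT}
H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' arXiv:1605.00635, 2016.

\bibitem{BIM}
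A.~Beimel, Y.~Ishai, and T.~Malkin, ``Reducing the servers' computation in private information retrieval: PIR with preprocessing,'' in \emph{Proc. CRYPTO}, 2000.

\bibitem{Kadhe}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112, 2017.

\bibitem{HKS}
A.~Heidarzadeh, F.~Kazemi, and A.~Sprintson, ``Capacity of single-server single-message private information retrieval with coded side information,'' arXiv:1806.00661, 2018.

\bibitem{KKHS}
F.~Kazemi, E.~Karimi, A.~Heidarzadeh, and A.~Sprintson, ``Multi-server private information retrieval with coded side information,'' arXiv:1906.09259, 2019.

\bibitem{WHS}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A new approach to harnessing side information in multi-server private information retrieval,'' arXiv:2401.16628, 2024.

\bibitem{ZYES}
Y.~Zhang, E.~Yaakobi, T.~Etzion, and M.~Schwartz, ``On the access complexity of PIR schemes,'' arXiv:1804.02692, 2018.

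\bibitem{HR1}
A.~Henzinger and S.~Ragavan, ``Two-server private information retrieval in sublinear time and quasilinear space,'' in \emph{Proc. EUROCRYPT}, 2026.

\bibitem{HR2}
A.~Henzinger and S.~Ragavan, ``Doubly-efficient private information retrieval from modular forms,'' arXiv:2611.11859, 2026.

\bibitem{PPY}
S.~Patel, G.~Persiano, and K.~Yeo, ``Private stateful information retrieval,'' in \emph{Proc. ACM CCS}, 2018.

\bibitem{CK}
H.~Corrigan-Gibbs and D.~Kogan, ``Private information retrieval with sublinear online time,'' in \emph{Proc. EUROCRYPT}, 2020.

\bibitem{CHK}
H.~Corrigan-Gibbs, A.~Henzinger, and D.~Kogan, ``Single-server private information retrieval with sublinear amortized time,'' in \emph{Proc. EUROCRYPT}, 2022.

\bibitem{Piano}
M.~Zhou, A.~Park, W.~Zheng, and E.~Shi, ``Piano: Extremely simple, single-server PIR with sublinear server computation,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2024.

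\bibitem{ISW}
Y.~Ishai, E.~Shi, and D.~Wichs, ``PIR with client-side preprocessing: Information-theoretic constructions and lower bounds,'' in \emph{Proc. CRYPTO}, 2024.

\bibitem{SWZ}
J.~Singh, Y.~Wei, and V.~Zikas, ``Information-theoretic multi-server private information retrieval with client preprocessing,'' in \emph{Proc. TCC}, 2024.

\bibitem{TWB}
I.~Tamo, Z.~Wang, and J.~Bruck, ``Zigzag codes: MDS array codes with optimal rebuilding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, pp.~1597--1616, 2013.

\bibitem{MRS}
D.~Musatov, A.~Romashchenko, and A.~Shen, ``Variations on Muchnik's conditional complexity theorem,'' \emph{Theory Comput. Syst.}, vol.~49, no.~2, pp.~227--245, 2011.

\bibitem{Yeo}
K.~Yeo, ``Lower bounds for (batch) PIR with private preprocessing,'' in \emph{Proc. EUROCRYPT}, 2023.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

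\bibitem{FGHK}
R.~Freij-Hollanti, O.~Gnilke, C.~Hollanti, and D.~Karpuk, ``Private information retrieval from coded databases with colluding servers,'' arXiv:1611.02062, 2016.

\end{thebibliography}
\end{document}
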